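# The Complexity of Sequential Optimality Conditions for Nonlinear Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential optimality conditions AKKT, CAKKT and TAKKT hold at every local minimizer of a nonlinear symmetric cone program. We determine the complexity of recognizing them at a rational point of a problem with rational polynomial data. Each condition is complete for the existential theory of the reals, $\exists\mathbb R$, and the weakest constraint qualification under which it implies the KKT conditions is $\forall\mathbb R$-complete. Every necessary condition that is closed under limits and implies one of the three is $\exists\mathbb R$-hard. Abadie's and Guignard's qualifications are complete for the next level, $\forall\exists\mathbb R$. A necessary condition that is given by an existential stopping test, constructible in polynomial time, and that implies KKT under Guignard's qualification exists if and only if $\exists\mathbb R=\forall\mathbb R$. For affine constraints, CAKKT and TAKKT belong to $\exists\mathbb R\cap\forall\mathbb R$, whereas AKKT remains $\exists\mathbb R$-complete, already over products of three-dimensional second-order cones.

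**Keywords** Symmetric cones · Second-order cones · Sequential optimality conditions · Constraint qualifications · Existential theory of the reals

## 1 Introduction

A local minimizer of a *nonlinear symmetric cone programming* (NSCP) problem need not satisfy the *Karush–Kuhn–Tucker* (KKT) conditions, but it is always a limit of points that nearly satisfy them. Andreani, Fukuda, Haeser, Santos and Secchin [2] gave three versions of this statement, building on work for nonlinear programming (NLP) [3, 8] and semidefinite programming [5]. The *Approximate-KKT* (AKKT) condition measures complementarity by eigenvalues, *Complementary-AKKT* (CAKKT) by the Jordan product, and *Trace-AKKT* (TAKKT) by the inner product. Each has a weakest *constraint qualification* (CQ) under which it implies KKT, called its *regularity* condition [2, 6, 7].

Much of this subject follows one plan: find a stronger condition that can still serve as a stopping test, and deduce convergence to KKT points under a weaker CQ. Convergence theory has moved from Robinson's CQ to the regularity conditions and, recently, to error bound conditions [4, 19]. The natural end point would be Guignard's CQ, the weakest one under which all minimizers are KKT points [16]. This raises two questions. What is the cost of replacing Fritz John's condition by a sequential one? Can the plan reach its end point?

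We answer both in terms of computational complexity, for rational polynomial data and a given rational point. The classes and the less familiar properties in the following table are defined in Sects. 2 and 3.

| Property | Polynomial constraints | Affine constraints |
|---|---|---|
| KKT, Fritz John, Robinson's CQ | in $\exists\mathbb R\cap\forall\mathbb R$ | in $\exists\mathbb R\cap\forall\mathbb R$ |
| AKKT | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |
| CAKKT, TAKKT | $\exists\mathbb R$-complete | in $\exists\mathbb R\cap\forall\mathbb R$ |
| AKKT-regularity | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete, but in $\exists\mathbb R\cap\forall\mathbb R$ for second-order cones |
| CAKKT- and TAKKT-regularity | $\forall\mathbb R$-complete | in $\exists\mathbb R\cap\forall\mathbb R$ |
| Limiting stationarity | $\exists\forall\mathbb R$-complete | in $\exists\mathbb R\cap\forall\mathbb R$ |
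| Guignard's CQ | $\forall\exists\mathbb R$-complete | in $\exists\mathbb R\cap\forall\mathbb R$ |

The lower bounds also apply to conditions that have not yet been proposed. Any necessary condition that is closed under limits and implies KKT under AKKT-regularity is $\exists\mathbb R$-hard (Theorem 3.2). No necessary condition given by an existential stopping test, constructible in polynomial time, implies KKT under Abadie's CQ, even for NLP, unless $\exists\mathbb R=\forall\mathbb R$ (Theorem 5.2).

The last column shows what is gained by using the Jordan product in place of eigenvalues. With affine constraints, CAKKT is a convex condition on the objective gradient. In contrast, every closed semialgebraic cone is a coordinate slice of the set of gradients accepted by AKKT for some affine second-order cone constraints (Corollary 4.2).

Concerning earlier work, the coNP-hardness of local minimality goes back to Murty and Kabadi [24]. The different problem of computing approximate stationary points is treated in [1, 15]. The first row of the table follows from known exact duality theory [11, 25, 27, 28], and the affine entry for Guignard's CQ is essentially due to Pataki [26]. Limits in real complexity theory were studied in [12, 18, 30], and we use that technique. To our knowledge, the completeness results in the table are new.

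Section 2 collects the tools. Section 3 classifies the three sequential conditions, and Sect. 4 treats affine constraints. Section 5 deals with Abadie's and Guignard's CQs, and Sect. 6 contains final remarks.

We write $C^*$ for the dual cone of a set $C$, $\operatorname{cl}C$ for its closure and $\operatorname{ri}C$ for its relative interior. The adjoint of a linear map $A$ is $A^*$. The second-order cone in $\mathbb R^\ell$ is $K_\ell$, and $\mathbb S^\ell_+$ is the cone of positive semidefinite matrices of order $\ell$.

## 2 Symmetric Cones and the Theory of the Reals

Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra of rank $r$ with identity $e$, and let $\mathcal K=\{a\circ a\mid a\in\mathcal E\}$. We use the following facts from [14]. A Jordan frame consists of $r$ nonzero, pairwise orthogonal idempotents with sum $e$. Each of them lies in one simple summand of $\mathcal E$, and the set of frames is compact. If $u,v\in\mathcal K$ are orthogonal, then $u\circ v=0$ and they share a frame.

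For $u\in\mathcal K$, the operator $L(u):a\mapsto u\circ a$ is self-adjoint. Its kernel is a subalgebra whose cone of squares is $\mathcal K\cap u^\perp$. That cone is self-dual within the kernel, so

$$(\mathcal K\cap u^\perp)^*=\mathcal K+u\circ\mathcal E. \tag{1}$$

We need the exact Farkas lemma given by facial reduction [11, 25, 27, 28], and include a proof of the form used here. Hu [17] recently obtained a version for second-order cones that is itself a second-order cone system. A polynomial system suffices for us.

**Lemma 2.1** *Let $B:\mathbb R^n\to\mathcal E$ be linear, $w\in\mathbb R^n$ and $\ell=\dim\mathcal E$. Then $\langle w,d\rangle\ge0$ for all $d$ with $Bd\in\mathcal K$ if and only if there are $u_j\in\mathcal K$ and $a_j\in\mathcal E$, $j=1,\dots,\ell+1$, such that the elements $z_j=u_j+a_j\circ(u_1+\dots+u_{j-1})$ satisfy*

$$B^*z_1=\dots=B^*z_\ell=0,\qquad B^*z_{\ell+1}=w.$$

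*Proof* Suppose that the system holds and $Bd\in\mathcal K$. Induction gives $\langle u_j,Bd\rangle=0$, and hence $u_j\circ Bd=0$, for $j\le\ell$. Thus $\langle w,d\rangle=\langle u_{\ell+1},Bd\rangle\ge0$.

For the converse, start with $j=0$ and suppose that the face $\mathcal F_j=\mathcal K\cap(u_1+\dots+u_j)^\perp$ contains $\mathcal K\cap\operatorname{Im}B$. If $\operatorname{Im}B$ misses $\operatorname{ri}\mathcal F_j$, separation gives $z_{j+1}\in\mathcal F_j^*\setminus\mathcal F_j^\perp$ with $B^*z_{j+1}=0$. By (1) it has the required form. The face $\mathcal F_{j+1}=\mathcal F_j\cap z_{j+1}^\perp$ has smaller dimension and still contains $\mathcal K\cap\operatorname{Im}B$. After at most $\ell$ steps Slater's condition holds relative to $\mathcal F_j$, so $w\in B^*\mathcal F_j^*$. Apply (1) again and pad the sequence with initial zeros. □

Formulas over the reals are built from polynomial equations and inequalities, with rational coefficients in binary and exponents in unary. A $\Sigma_1$ formula has one block of existential quantifiers. A $\Sigma_2$ formula has an existential block followed by a universal block.

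The class $\Sigma_j\mathbb R$ consists of the problems that reduce, by polynomial-time many-one reductions, to the truth of $\Sigma_j$ sentences. Their complements form $\Pi_j\mathbb R$. One writes $\exists\mathbb R$ and $\forall\mathbb R$ for $j=1$, and $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$ for $j=2$. We have $\mathrm{NP}\subseteq\exists\mathbb R$, and it is open whether $\exists\mathbb R=\forall\mathbb R$.

**Theorem 2.1** ([22, 29–31]) *For polynomials with integer coefficients, problems* (Z) *and* (P) *are $\exists\mathbb R$-complete, and problem* (U) *is $\forall\exists\mathbb R$-complete.*

- (Z) *Do given quadratic forms $q_1,\dots,q_m$ have a common zero $v\ne0$?*
- (P) *Are given quadratic forms $q_1,\dots,q_m$ all positive at some point?*
- (U) *Given $f$ of degree at most an absolute constant $\Delta$, is there for every $d\in[0,1]^p$ some $v\in[0,1]^q$ with $f(d,v)=0$?*

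Schaefer [29] proves completeness for the solvability of quadratic equations in the unit ball. Homogenizing with a variable $v_0$, and adding $\|v\|^2+s^2=v_0^2$ with a new variable $s$, gives (Z). Problem (P) contains the realizability of simple planar order types, since orientation determinants are quadratic forms; see [22, 31] and the exposition [21]. Problem (U) is treated in [30].

The next lemma removes the infinitesimal quantifiers of Bürgisser and Cucker [12] by repeated squaring, as in [18, 30].

**Lemma 2.2** *Let $j\in\{1,2\}$, and let $\varphi(\varepsilon,\delta)$ be a $\Sigma_j$ formula with no other free variables. The statement*

$$\text{for all sufficiently small }\varepsilon>0,\quad\varphi(\varepsilon,\delta)\text{ holds for all sufficiently small }\delta>0 \tag{2}$$

*is equivalent to a $\Sigma_j$ sentence computable in polynomial time.*

*Proof* By quantifier elimination [9, Theorem 14.16], $\varphi$ is equivalent to a Boolean combination of sign conditions on nonzero polynomials in $\mathbb Z[\varepsilon,\delta]$. Their degrees and coefficient bit lengths are at most exponential in a fixed polynomial of the length of $\varphi$. Without computing them, we can therefore choose $N$, polynomial in that length, such that $M=2^N$ exceeds all their degrees and $2^M$ exceeds the sum of the absolute values of the coefficients of each.

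In one such polynomial $\sum p_{ab}\varepsilon^a\delta^b$, select the nonzero term with the least $b$ and, among those, the least $a$. Its coefficient gives the sign of the polynomial in the regime (2). It also gives the sign at

$$\varepsilon_0=2^{-M},\qquad\delta_0=\varepsilon_0^M.$$

Indeed, its exponent $a+Mb$ is strictly the smallest, and the other terms total less than $\varepsilon_0^{a+Mb}$ in absolute value. Hence (2) is equivalent to $\varphi(\varepsilon_0,\delta_0)$. These two numbers arise from $1/2$ by $2N$ squarings, which can be written with $2N$ existential variables. □

## 3 Nonlinear Symmetric Cone Programming

Consider the problem

$$\text{Minimize }F(x)\quad\text{subject to}\quad G(x)\in\mathcal K, \tag{NSCP}$$

where $F:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathcal E$ are continuously differentiable. Let $\Omega$ be the feasible set, fix $x^*\in\Omega$, and put $y^*=G(x^*)$ and $A=JG(x^*)$. The KKT conditions say that $\nabla F(x^*)$ belongs to

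$$C_{\rm KKT}=A^*\big(\mathcal K\cap(y^*)^\perp\big).$$

By (1), the dual of this cone is the linearized cone

$$\Lambda=\{d\mid Ad+y^*\circ z\in\mathcal K\text{ for some }z\in\mathcal E\}.$$

It contains the tangent cone $T$ of $\Omega$ at $x^*$.

*Robinson's CQ* means that $y^*+Ad\in\operatorname{int}\mathcal K$ for some $d$. *Fritz John's condition* means that KKT holds or Robinson's CQ fails. *Abadie's CQ* is the equality $T=\Lambda$, and *Guignard's CQ* is $T^*=C_{\rm KKT}$. The former implies the latter when $C_{\rm KKT}$ is closed, as it is in NLP. The *error bound* holds if $\operatorname{dist}(x,\Omega)$ is at most a constant times $\operatorname{dist}(G(x),\mathcal K)$ near $x^*$.

### 3.1 Optimality Conditions as Decision Problems

For $X\in\{\mathrm{AKKT},\mathrm{CAKKT},\mathrm{TAKKT}\}$ and $\delta>0$, let $R_X(\delta)$ be the set of vectors $JG(x)^*\sigma$ such that $\|x-x^*\|\le\delta$, $\sigma\in\mathcal K$, and the corresponding requirement holds:

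- AKKT: there are spectral decompositions $y^*=\sum_i\lambda_ic_i$ and $\sigma=\sum_i\mu_ic_i'$ with $\lambda_i\mu_i=0$ and $\|c_i-c_i'\|\le\delta$ for all $i$.
- CAKKT: $\|G(x)\circ\sigma\|\le\delta$.
- TAKKT: $|\langle G(x),\sigma\rangle|\le\delta$.

We also need two geometric conditions. Call $w$ an *inner $\delta$-normal* at $x\in\Omega$ if $\langle w,x'-x\rangle\ge-\delta\|x'-x\|$ for all $x'\in\Omega$ near $x$. Let $R_{\rm B}(\delta)$ consist of the inner $\delta$-normals at $x^*$, and $R_{\rm LIM}(\delta)$ of those at feasible points within distance $\delta$ of $x^*$. All five sets shrink as $\delta$ decreases.

**Definition 3.1** For each of these five labels, put $C_X=\bigcap_{\delta>0}\operatorname{cl}R_X(\delta)$. The point $x^*$ *satisfies $X$* if $\nabla F(x^*)\in C_X$. It is *$X$-regular* if $C_X\subseteq C_{\rm KKT}$.

For the three sequential conditions, this agrees with [2]. In the case of AKKT, one passes to a subsequence along which the frames of $y^*$ converge. The cones $-C_{\rm B}$ and $-C_{\rm LIM}$ are the regular and limiting normal cones of $\Omega$ [23, Sect. 1.1]. In particular $C_{\rm B}=T^*$, so B-regularity is Guignard's CQ, and LIM-regularity implies it. We call LIM *limiting stationarity*. Each $C_X$ is closed and contains $C_{\rm KKT}$.

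An *instance* consists of three items:

- a product of simple Euclidean Jordan algebras in their standard coordinates, given by multiplication tables;
- polynomials $F$ and $G$ with rational coefficients;
- a rational feasible point $x^*$.

Feasibility can be checked in polynomial time, because $y\in\mathcal K$ exactly when $L(y)$ is positive semidefinite. All complexity statements refer to these instances.

**Definition 3.2** A *necessary condition* is a property of instances that holds whenever $x^*$ is a local minimizer. It is *closed* if it holds at $x^*$ whenever it holds, for the same problem, at rational feasible points converging to $x^*$.

AKKT, CAKKT and TAKKT are necessary conditions by [2, Sect. 3.1], and so is limiting stationarity. All four are closed by a diagonal argument. For AKKT, the argument uses the compactness of the set of frames and the fact that positive eigenvalues remain positive under small perturbations.

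### 3.2 Upper Bounds

**Theorem 3.1** *Let $j=1$ for $X\in\{\mathrm{AKKT},\mathrm{CAKKT},\mathrm{TAKKT}\}$ and $j=2$ for $X\in\{\mathrm B,\mathrm{LIM}\}$. Then $X$ belongs to $\Sigma_j\mathbb R$, and $X$-regularity belongs to $\Pi_j\mathbb R$. The KKT conditions, Fritz John's condition and Robinson's CQ belong to $\exists\mathbb R\cap\forall\mathbb R$.*

*Proof* Write membership in $\mathcal K$ as $y=a\circ a$, and describe frames by their defining relations. Then "$w\in R_X(\delta)$" is a $\Sigma_j$ formula of polynomial length. For the geometric conditions, the base point and a radius are quantified existentially, while $x'$ and a square root of $G(x')$ are quantified universally.

Condition $X$ holds exactly when, for all small $\delta$, some $w\in R_X(\delta)$ satisfies $\|w-\nabla F(x^*)\|\le\delta$. Lemma 2.2 gives $X\in\Sigma_j\mathbb R$.

Since $C_X$ is closed and contains $C_{\rm KKT}$, regularity fails exactly when one of the following occurs:

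(a) $C_{\rm KKT}$ is not closed;

(b) $\langle w,d\rangle<0$ for some $w\in C_X$ and $d\in\Lambda$.

The relation $w\in\operatorname{cl}C_{\rm KKT}$ says that $\langle w,d\rangle\ge0$ whenever $Ad+y^*\circ z\in\mathcal K$. The relation $w\notin C_{\rm KKT}$ says that $-\tau\ge0$ whenever

$$\sigma\in\mathcal K,\qquad\tau\ge0,\qquad\langle\sigma,y^*\rangle=0,\qquad A^*\sigma=\tau w.$$

Both concern homogeneous linear systems over symmetric cones, once equations are written as pairs of inequalities. Lemma 2.1 turns both into $\Sigma_1$ formulas in $w$. Thus (a) is a $\Sigma_1$ sentence.

Statement (b) is equivalent to (2) for the formula

$$\exists\,w\in R_X(\delta)\ \ \exists\,d\in\Lambda:\qquad\varepsilon\|w\|\le1,\quad\|d\|\le1,\quad\langle w,d\rangle\le-\varepsilon.$$

One implication follows by approximating $w$. For the other, fix $\varepsilon$, let $\delta\to0$, and take a convergent subsequence of the pairs $(w,d)$. Lemma 2.2 now places the failure of regularity in $\Sigma_j\mathbb R$.

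We have also obtained existential descriptions of KKT and its negation. Robinson's CQ is existential, and it fails exactly when $A^*\sigma=0$ for some nonzero $\sigma\in\mathcal K\cap(y^*)^\perp$. This proves the last assertion. □

### 3.3 Lower Bounds

For NLP, Fritz John's condition is a closed necessary condition that can be checked by linear programming. The next theorem shows what changes when Robinson's CQ is replaced by a regularity condition.

**Theorem 3.2** *Let $X$ be a closed necessary condition. Suppose that $X$ implies KKT at every point that is simultaneously AKKT-, CAKKT- and TAKKT-regular and satisfies the error bound. Then $X$ is $\exists\mathbb R$-hard, already for a linear objective and two inequalities of degree at most seven.*

*Proof* Given an instance of (Z), put $P(v)=\sum_jq_j(v)^2-\|v\|^6$ and consider, at the origin,

$$\text{Minimize }-t\quad\text{subject to}\quad t\ge0,\qquad g(v,t):=t\,\big(t^2+P(v)\big)\ge0. \tag{3}$$

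Let $e_t$ be the unit vector of the variable $t$. Since $\nabla g(0)=0$, we have $C_{\rm KKT}=\mathbb R_+e_t$, and KKT fails.

Suppose that the forms have a common nonzero zero. Then $P(v)<0$ at rational points $v$ arbitrarily close to $0$. All feasible points near such a point $(v,0)$ have $t=0$, so $(v,0)$ is a local minimizer. Being necessary and closed, $X$ holds at the origin.

Suppose instead that there is no common nonzero zero. Near $0$ we have $P(v)\ge\kappa\|v\|^4$ and $\|\nabla P(v)\|\le\kappa'\|v\|^3$ for some positive constants. Hence $\partial_tg=3t^2+P(v)\ge0$ and

$$\|\nabla_vg\|\le\kappa'|t|\,\|v\|^3\le\kappa''\|v\|\,\partial_tg.$$

Every vector $w=\sigma_1e_t+\sigma_2\nabla g(v,t)$ with $\sigma\ge0$ therefore satisfies $w_t\ge0$ and $\|w_v\|\le\kappa''\|v\|w_t$. Limits of these vectors as $(v,t)\to0$ lie in $\mathbb R_+e_t$, so all three regularity conditions hold. Near the origin the feasible set is $\{t\ge0\}$, so the error bound holds too. Since KKT fails, $X$ fails. □

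**Corollary 3.1** *AKKT, CAKKT and TAKKT are $\exists\mathbb R$-complete, and their regularity conditions are $\forall\mathbb R$-complete. Every closed necessary condition that implies one of the three is $\exists\mathbb R$-hard.*

*Proof* Apply Theorems 3.1 and 3.2. In (3), each of the three regularity conditions holds exactly when the instance of (Z) has no solution. □

## 4 Affine Constraints

Let $G(x)=y^*+A(x-x^*)$. If $\mathcal K$ is an orthant, all three sequential conditions reduce to KKT. For other cones they behave differently. We start with a familiar convexity argument (compare [8]).

**Proposition 4.1** *For affine $G$,*

$$C_{\rm CAKKT}=C_{\rm TAKKT}=C_{\rm B}=C_{\rm LIM}=(\Omega-x^*)^*.$$

*On affine instances, these four conditions belong to $\exists\mathbb R\cap\forall\mathbb R$.*

*Proof* The last two equalities hold because $\Omega$ is convex. If $w=\lim A^*\sigma^k$ along a TAKKT sequence and $x\in\Omega$, then

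$$\langle A^*\sigma^k,x-x^k\rangle=\langle\sigma^k,G(x)\rangle-\langle\sigma^k,G(x^k)\rangle\ge-o(1).$$

Thus $w\in(\Omega-x^*)^*$. Conversely, if $x^*$ minimizes $\langle w,\cdot\rangle$ on $\Omega$, then $w\in C_{\rm CAKKT}\subseteq C_{\rm TAKKT}$ by [2, Sect. 3.1]. Membership in $(\Omega-x^*)^*$ is a universal statement, and Theorem 3.1 gives the existential bound. □

### 4.1 The AKKT Condition

The eigenvalue requirement in AKKT bounds the rank of the multipliers. This can introduce nonconvexity into a convex problem.

**Example 4.1** Let $G(x)=\operatorname{diag}(I_p+\sum_jx_jQ_j,\,0)$, $\mathcal K=\mathbb S^{p+1}_+$ and $x^*=0$. The origin is interior to $\Omega$, so $C_{\rm CAKKT}=\{0\}$. The nonzero AKKT multipliers are the matrices $(\xi,\eta)(\xi,\eta)^T$ with $\xi\in\mathbb R^p$ and $\|\xi\|/|\eta|\to0$. Their images under $A^*$ do not depend on $\eta$. Hence $C_{\rm AKKT}$ is the closure of $\{(\xi^TQ_j\xi)_j\mid\xi\in\mathbb R^p\}$.

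The same effect can be produced with copies of $K_3$, the smallest nonpolyhedral symmetric cone.

**Theorem 4.1** *Let $Q:\mathbb R^p\to\mathbb R^n$ have quadratic forms as components. There are affine constraints over a product of copies of $K_3$, in variables $(x,x')$ with $x\in\mathbb R^n$, for which the origin is feasible and*

$$(w,0)\in C_{\rm AKKT}\quad\Longleftrightarrow\quad w\in\operatorname{cl}Q(\mathbb R^p).$$

*For rational $Q$, they can be constructed in polynomial time.*

*Proof* We identify $K_3$ with $\mathbb S^2_+$ through the Jordan isomorphism

$$(y_0,y_1,y_2)\mapsto\begin{bmatrix}y_0+y_1&y_2\\y_2&y_0-y_1\end{bmatrix},$$

which only doubles the inner product.

Let $\ell_1,\dots,\ell_m$ be the linear forms $v_a$ and $v_a+v_b$, $a<b$, on $\mathbb R^p$. Their squares span the quadratic forms, so $Q(v)=\sum_i\ell_i(v)^2a_i$ with $a_i\in\mathbb R^n$. Let $\Pi$ be the orthogonal projector of $\mathbb R^m$ whose kernel is the range of $\ell=(\ell_1,\dots,\ell_m)$. Let $\Pi'$ be the orthogonal projector whose kernel is spanned by $(1,\dots,1)$. With $x'=(z,t)\in\mathbb R^m\times\mathbb R^m$, impose

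$$G_i(x,z,t)=\begin{bmatrix}1+\langle a_i,x\rangle&(\Pi z)_i\\(\Pi z)_i&(\Pi't)_i\end{bmatrix}\in\mathbb S^2_+,\qquad i=1,\dots,m.$$

Since $G_i(0)=\operatorname{diag}(1,0)$, the AKKT multiplier sequences are exactly those of the form $\sigma_i=(\xi_i,\eta_i)(\xi_i,\eta_i)^T$ with $\eta_i\ge0$, $|\xi_i|\le\delta_k\eta_i$ and $\delta_k\to0$. We suppress the index $k$ on $\xi$ and $\eta$. Thus $(w,0)\in C_{\rm AKKT}$ exactly when some such sequence satisfies

$$\sum_i\xi_i^2a_i\to w,\qquad\Pi(\xi_i\eta_i)_{i=1}^m\to0,\qquad\eta_i^2-\eta_1^2\to0\ \text{ for all }i. \tag{4}$$

If $Q(v^k)\to w$, take $\xi=\ell(v^k)$ and $\eta_i=k(1+\|\xi\|)$ for all $i$. Then (4) holds.

Conversely, assume (4). If $\eta_1$ is bounded along a subsequence, so are all $\eta_i$. Then $\xi\to0$ along it, and $w=0=Q(0)$. Otherwise $\eta_1\to\infty$, and

$$\eta_i-\eta_1=\frac{\eta_i^2-\eta_1^2}{\eta_i+\eta_1}=o(1/\eta_1),\qquad\|\xi\|=o(\eta_1).$$

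Hence $\xi_i\eta_i-\xi_i\eta_1\to0$, and (4) gives $\|\Pi\xi\|=o(1/\eta_1)$. Choose $v^k$ with $\ell(v^k)=\xi-\Pi\xi$. Then

$$|\xi_i^2-\ell_i(v^k)^2|\le2\|\xi\|\,\|\Pi\xi\|\to0,$$

so $Q(v^k)\to w$. □

**Corollary 4.1** *AKKT is $\exists\mathbb R$-complete for linear objectives and affine constraints over products of copies of $K_3$.*

*Proof* Given an instance of (Z), take $Q(v)=(\|v\|^2,q_1(v),\dots,q_m(v))$ and the objective $x_1$. By compactness, $(1,0,\dots,0)\in\operatorname{cl}Q(\mathbb R^p)$ exactly when the forms have a common zero of norm one. □

**Corollary 4.2** *Let $C\subseteq\mathbb R^n$ be a nonempty closed semialgebraic cone, not necessarily convex. Then $C=\{w\mid(w,0)\in C_{\rm AKKT}\}$ for some affine constraints, with real coefficients, over a product of copies of $K_3$.*

*Proof* Let $S$ be the intersection of $C$ with the unit sphere. If $S$ is empty, use $Q=0$. Otherwise $S$ is a finite union of compact sets defined by nonstrict polynomial inequalities [10, Theorem 2.7.2]. Squared slack variables make $S$ the projection of a compact algebraic set onto its first $n$ coordinates. Variables for the monomials reduce the defining equations to degree at most two. One more slack variable lets us include an equation $\|v\|^2=\rho^2$.

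Homogenize these equations to quadratic forms $q_j(v_0,v)$, and put

$$Q(v_0,v)=(v_0v_1,\dots,v_0v_n,q_1,\dots,q_m).$$

At a common zero of the $q_j$, either $(v_0,v)=0$, or $v_0\ne0$ and the first $n$ components of $Q$ equal $v_0^2s$ with $s\in S$. All such values occur. Thus $Q$ vanishes only at the origin, so its image is closed, and $(w,0)$ lies in that image exactly when $w\in C$. Apply Theorem 4.1. □

### 4.2 The Regularity Conditions

Write $\mathcal E=\bigoplus_i\mathcal E_i$ with $\mathcal E_i$ simple, and use the subscript $i$ for the corresponding components. Part (i) below is a Jordan-algebraic form of Pataki's description of well-behaved systems [26]. Part (ii) identifies the additional requirement made by AKKT.

**Theorem 4.2** *Let $G$ be affine.*

(i) *Guignard's CQ holds if and only if there are $\bar x\in\Omega$ and $u\in\mathcal K\cap(y^*)^\perp$ with*

$$A^*u=0,\qquad u+G(\bar x)\in\operatorname{int}\mathcal K,\qquad A^*(u\circ\mathcal E)\subseteq C_{\rm KKT}. \tag{5}$$

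(ii) *AKKT-regularity implies Guignard's CQ. Given $\bar x$ and $u$ as in* (i)*, it holds if and only if*

$$G_i(x)-y_i^*\in\mathcal K_i\quad\text{for all }x\in\Omega\text{ and all }i\text{ with }u_i\ne0. \tag{6}$$

*Proof* If $u\in\mathcal K\cap(y^*)^\perp$ and $A^*u=0$, then $\langle u,G(x)\rangle=0$ for all $x$. Consequently,

$$u\circ G(x)=0\quad\text{and}\quad G(x)\perp u\circ\mathcal E\qquad\text{for }x\in\Omega. \tag{7}$$

(i) Assume Guignard's CQ and take $\bar x\in\operatorname{ri}\Omega$. Let $c$ be the sum of the idempotents for the zero eigenvalues of $G(\bar x)$. The affine function $\langle c,G(\cdot)\rangle$ is nonnegative on $\Omega$ and zero at $\bar x$, so it vanishes on $\Omega$. Hence $-A^*c\in(\Omega-x^*)^*$, and $-A^*c=A^*\sigma$ for some $\sigma\in\mathcal K\cap(y^*)^\perp$. The element $u=c+\sigma$ satisfies the first two relations in (5). The third follows from (7) and Guignard's CQ.

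Conversely, assume (5). Then $\Omega=G^{-1}(\mathcal K\cap u^\perp)$ and $G(\bar x)\in\operatorname{ri}(\mathcal K\cap u^\perp)$. By Slater's condition for this face and (1), every $w\in(\Omega-x^*)^*$ equals $A^*(\sigma+u\circ a)$ with $\sigma\in\mathcal K$ and $\langle\sigma+u\circ a,y^*\rangle=0$. By (7), $\langle\sigma,y^*\rangle=0$. Thus $w\in C_{\rm KKT}$.

(ii) The first assertion holds because minimizers are AKKT points.

Assume (6), and let $w=\lim A^*\sigma^k$ along an AKKT sequence. Fix $x\in\Omega$ and $\theta\in(0,1)$, and put $x_\theta=(1-\theta)x+\theta\bar x$. We claim that

$$\langle\sigma_i^k,G_i(x_\theta)-y_i^*\rangle\ge0\quad\text{for all }i\text{ and all large }k.$$

If $u_i\ne0$, this follows from (6). If $u_i=0$, then $G_i(x_\theta)$ is interior, so $\langle\sigma_i^k,G_i(x_\theta)\rangle\ge\gamma\|\sigma_i^k\|$ for some $\gamma>0$. Each idempotent with a nonzero coefficient in $\sigma_i^k$ is within $\delta_k\to0$ of one orthogonal to $y^*$. Hence $\langle\sigma_i^k,y_i^*\rangle\le O(\delta_k)\|\sigma_i^k\|$, which proves the claim. Sum over $i$, let $k\to\infty$, and then let $\theta\to0$. We obtain $\langle w,x-x^*\rangle\ge0$, so $w\in C_{\rm KKT}$ by (i).

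Now suppose that (6) fails for some $x$ and $i$. By (7), $z=G_i(x)-y_i^*$ lies in the subalgebra $\ker L(u)$, so $u$ and $z$ share a frame. Choose from it $c_1,c_2\in\mathcal E_i$ such that $u$ has eigenvalue $\mu>0$ at $c_1$ and $z$ has a negative eigenvalue at $c_2$. The eigenvalue of $u$ at $c_2$ is zero.

Since $\mathcal E_i$ is simple, the Peirce space of the pair $c_1,c_2$ contains an element $v$ with $v\circ v=c_1+c_2$ [14, Chap. IV]. It satisfies $c_1\circ v=c_2\circ v=v/2$ and is annihilated by the other idempotents of the frame. The operator $D=4[L(v),L(c_1)]$ is a derivation [14, Sect. II.4], and direct computation gives

$$Du=\mu v=2u\circ v,\qquad D^2u=2\mu(c_2-c_1).$$

By (5), there is $\sigma\in\mathcal K\cap(y^*)^\perp$ with $A^*\sigma=-A^*Du$. By (7), $\langle\sigma,G(x')\rangle=0$ for every $x'\in\Omega$. The maps $\exp(\tau D)$ are Jordan automorphisms, so the function $\tau\mapsto\langle\exp(\tau D)\sigma,G(x')\rangle$ is nonnegative and vanishes at $0$. Therefore $\langle D\sigma,G(x')\rangle=0$ on $\Omega$.

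Define $\sigma^k=\exp(D/k)(k^2u+k\sigma)$. The element $k^2u+k\sigma$ lies in $\mathcal K\cap(y^*)^\perp$, so it shares a frame with $y^*$. The map $\exp(D/k)$ moves that frame by $O(1/k)$. Thus $A^*\sigma^k\in R_{\rm AKKT}(\delta_k)$ with $\delta_k\to0$. In the expansion of $A^*\sigma^k$, the terms of orders $k^2$ and $k$ vanish, and

$$A^*\sigma^k\to w:=A^*\big(\mu(c_2-c_1)+D\sigma\big)\in C_{\rm AKKT}.$$

Since $c_1\in u\circ\mathcal E$, relation (7) gives $\langle w,x-x^*\rangle=\mu\langle c_2,z\rangle<0$. Hence $w\notin C_{\rm KKT}$. □

For a simple algebra, it follows that AKKT-regularity goes beyond Robinson's CQ only when complementarity is redundant in the KKT conditions.

**Corollary 4.3** *Let $\mathcal E$ be simple and let $G$ be any continuously differentiable map. If $x^*$ is AKKT-regular, then Robinson's CQ holds or $C_{\rm KKT}=A^*\mathcal K$.*

*Proof* Taking $x=x^*$ in the definition of $R_{\rm AKKT}(\delta)$ shows that the linearization of $G$ is also AKKT-regular. Apply Theorem 4.2 to it. If $u=0$, then (5) gives Robinson's CQ. Otherwise (6) and Guignard's CQ for the linearization give $A^*\mathcal K\subseteq C_{\rm KKT}$. □

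Condition (6) can express containment of spectrahedra, which is known to be coNP-hard [20]. We obtain the following classification.

**Theorem 4.3** *For affine constraints:*

(i) *Guignard's CQ and CAKKT-, TAKKT- and LIM-regularity coincide and belong to $\exists\mathbb R\cap\forall\mathbb R$;*

(ii) *over products of second-order cones, AKKT-regularity belongs to $\exists\mathbb R\cap\forall\mathbb R$;*

(iii) *over products of semidefinite cones, AKKT-regularity is $\forall\mathbb R$-complete.*

*Proof* Proposition 4.1 and Theorem 3.1 give the coincidence and all memberships in $\forall\mathbb R$. Condition (5) is existential, since its last relation need only be checked on a basis of $\mathcal E$ and its negative. This proves (i).

For (ii), each simple summand has rank at most two. If $u_i\ne0$, then $\mathcal E_i\cap\ker L(u)$ is zero or is spanned by one idempotent. Let $e_i$ be the identity of $\mathcal E_i$. By (7), the $i$th condition in (6) says that $\langle e_i,G_i(x)-y_i^*\rangle\ge0$ on $\Omega$. Under (5), this is the existential condition $A^*e_i\in C_{\rm KKT}$.

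For (iii), take an instance $q_j(v)=v^TQ_jv$ of (P). Choose a positive integer $\kappa$ such that all $H_j=\kappa I-Q_j$ are positive definite, and put $H_0=\kappa I$. For $x=(\alpha,\beta,v)$ define

$$M_j(x)=\begin{bmatrix}\alpha&(H_jv)^T\\H_jv&\beta H_j\end{bmatrix},\qquad j=0,\dots,m.$$

Then $M_j(x)\succeq0$ exactly when $\alpha,\beta\ge0$ and $v^TH_jv\le\alpha\beta$. Consider at $x^*=0$ the $m+1$ constraints

$$M_1(x)\succeq0,\ \dots,\ M_m(x)\succeq0,\qquad\operatorname{diag}(I+M_0(x),0)\succeq0.$$

Condition (5) holds with $\bar x=(1,1,0)$ and with $u$ equal to $\operatorname{diag}(0,\dots,0,1)$ in the last block and zero elsewhere. By (6) and scaling, AKKT-regularity fails exactly when some $x$ satisfies $M_j(x)\succeq0$ for all $j\ge1$ but not for $j=0$. This happens exactly when $\max_{j\ge1}v^TH_jv<\kappa\|v\|^2$ for some $v$, that is, when all $q_j(v)$ are positive. □

## 5 The Reach of Sequential Optimality Conditions

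We return to polynomial constraints and ask which conditions imply KKT under Abadie's CQ. The lower bounds remain valid if LIM-regularity is assumed as well. Under that assumption every limit of local minimizers is a KKT point, so closedness alone is no obstruction.

**Theorem 5.1** *Let $X$ be a necessary condition that implies KKT on every NLP instance satisfying both Abadie's CQ and LIM-regularity. Then $X$ is $\forall\mathbb R$-hard. If $X$ is closed, it is $\exists\forall\mathbb R$-hard. Both bounds hold for linear objectives and inequalities of bounded degree.*

*Proof* Throughout, equations are written as pairs of inequalities. We begin with the closed case. Given an instance of (U), define

$$h(s,t,a,b)=(st)^{2\Delta+2}f\big(a/s^2,\ b/(s^2t^2)\big).$$

This is a polynomial divisible by $s^2t^2$. Consider, at the origin,

$$\text{Minimize }t\quad\text{subject to}\quad0\le a_i\le s^2,\quad0\le b_j\le s^2t^2,\quad h(s,t,a,b)=0, \tag{8}$$

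with $i=1,\dots,p$ and $j=1,\dots,q$. Here $C_{\rm KKT}=\{w\mid w_s=w_t=0\}$, so KKT fails and $\Lambda$ is the $(s,t)$-plane. The feasible points are

$$\Psi_{d,v}(s,t)=(s,t,s^2d,s^2t^2v),\qquad(d,v)\in[0,1]^{p+q},\quad st\,f(d,v)=0.$$

Let $V$ be the zero set of $f$ in $[0,1]^{p+q}$.

Suppose that the answer to (U) is yes. Then every feasible point has a representation with $(d,v)\in V$. For $st\ne0$ this is forced. For $s\ne0=t$, the point determines $d$, and we choose a suitable $v$. For $s=0$, any element of $V$ will do.

For $(d,v)\in V$, the whole surface $\Psi_{d,v}(\mathbb R^2)$ is feasible. An inner $\delta$-normal $w$ at one of its points therefore satisfies

$$|\langle w,\partial_s\Psi_{d,v}\rangle|\le\delta\|\partial_s\Psi_{d,v}\|,\qquad|\langle w,\partial_t\Psi_{d,v}\rangle|\le\delta\|\partial_t\Psi_{d,v}\|.$$

As $(s,t)\to0$, these derivatives converge to the unit vectors $e_s$ and $e_t$, uniformly in $(d,v)$. Thus $C_{\rm LIM}\subseteq C_{\rm KKT}$. The surfaces are tangent to $\Lambda$ at the origin, so Abadie's CQ holds too. Since KKT fails, $X$ fails.

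Suppose that the answer is no. By compactness of $V$, the set $W$ of points $d\in[0,1]^p$ outside the projection of $V$ is relatively open and nonempty. Take a rational $d\in W$ and a rational $s\ne0$. Every feasible point $(s',t',a',b')$ near $(s,0,s^2d,0)$ has $a'/s'^2\in W$, and hence $t'=0$. So $(s,0,s^2d,0)$ is a local minimizer. These points tend to the origin as $s\to0$, and $X$ holds there by closedness. This reduces the complement of (U) to $X$.

For the first assertion, take an instance of (Z) and consider, at the origin,

$$\text{Minimize }t\quad\text{subject to}\quad-t^2\le b_i\le t^2,\quad q_j(b)=0,\quad\|b\|^2=t^4,$$

for all $i$ and $j$. Now $C_{\rm KKT}=\{w\mid w_t=0\}$, and KKT fails. If (Z) has no solution, the origin is the only feasible point, so $X$ holds. Otherwise the feasible set is the union of the curves $t\mapsto(t,t^2v)$ over the common zeros $v$ of norm one. The preceding argument, with curves in place of surfaces, gives Abadie's CQ and LIM-regularity. Hence $X$ fails. □

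**Corollary 5.1** *Limiting stationarity is $\exists\forall\mathbb R$-complete, and LIM-regularity is $\forall\exists\mathbb R$-complete.*

*Proof* Apply Theorems 3.1 and 5.1. In (8), LIM-regularity holds exactly when the answer to (U) is yes. □

We now define a broad class of sequential conditions.

**Definition 5.1** An *existential stopping test* is a polynomial-time map from instances to $\Sigma_1$ formulas $\varphi(\delta)$. The associated condition holds when $\varphi(\delta)$ is true for all sufficiently small $\delta>0$.

The set of such $\delta$ is semialgebraic, so it is equivalent to ask for witnesses along one sequence $\delta_k\downarrow0$. A witness may contain polynomially many points, multipliers, directions and penalty parameters. The test may use spectral decompositions, derivatives of any fixed order, and $x^*$ itself. The three conditions of [2] are of this kind.

The next result is analogous to the Cook–Reckhow theorem on proof systems [13].

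**Theorem 5.2** *The following statements are equivalent.*

(a) *Some necessary condition given by an existential stopping test implies KKT under Guignard's CQ.*

(b) *Some such condition implies KKT on all NLP instances satisfying Abadie's CQ and LIM-regularity.*

(c) $\exists\mathbb R=\forall\mathbb R$.

*Proof* LIM-regularity implies Guignard's CQ, so (a) implies (b). A condition as in (b) belongs to $\exists\mathbb R$ by Lemma 2.2 and is $\forall\mathbb R$-hard by Theorem 5.1. Thus $\forall\mathbb R\subseteq\exists\mathbb R$, and taking complements gives (c).

The point $x^*$ is not a local minimizer exactly when, for all small $\delta$, some feasible point within distance $\delta$ has a smaller objective value. By Lemma 2.2, local minimality belongs to $\forall\mathbb R$. Under (c) it is given by an existential stopping test that does not depend on $\delta$. It implies KKT under Guignard's CQ, so (a) holds. □

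It remains to classify the two classical CQs themselves.

**Theorem 5.3** *Abadie's CQ and Guignard's CQ are $\forall\exists\mathbb R$-complete. Hardness holds for one linear second-order cone constraint together with inequalities of bounded degree.*

*Proof* Theorem 3.1 gives membership for Guignard's CQ. Abadie's CQ says that for all $d\in\Lambda$ and $\varepsilon>0$ there are $d'$ and $\tau\in(0,\varepsilon)$ with $\|d'-d\|<\varepsilon$ and $x^*+\tau d'\in\Omega$. This is a universal–existential sentence.

Given an instance of (U), take variables $s\in\mathbb R$, $a\in\mathbb R^{p+1}$ and $b\in\mathbb R^{p+q}$, and impose

$$(s,a)\in K_{p+2},\qquad0\le b_j\le s^2\quad(j=1,\dots,p+q).$$

Write $\zeta=a/s$ and $(d,v)=b/s^2$, and add the constraints

$$d_i(p\zeta_i-d_i)\ge0,\qquad(1-d_i)(d_i-p\zeta_i)\ge0\quad(i=1,\dots,p),\qquad f(d,v)=0. \tag{9}$$

Each constraint in (9) is multiplied by a fixed even power of $s$, large enough to make it a polynomial divisible by $s^2$. At the origin,

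$$C_{\rm KKT}=K_{p+2}\times\mathbb R^{p+q},\qquad\Lambda=K_{p+2}\times\{0\}.$$

The origin is the only feasible point with $s=0$. For $s>0$, the inequalities in (9) say that $d$ is the Euclidean projection $\pi(\zeta)$ of $p(\zeta_1,\dots,\zeta_p)$ onto $[0,1]^p$. Define the compact set

$$Z=\{\zeta\mid\|\zeta\|\le1,\ f(\pi(\zeta),v)=0\text{ for some }v\in[0,1]^q\}.$$

Since $b=O(s^2)$ on the feasible set, $T$ consists of the origin and the vectors $(s,s\zeta,0)$ with $s>0$ and $\zeta\in Z$.

If the answer to (U) is yes, then $Z$ is the unit ball. Hence $T=\Lambda$ and $T^*=C_{\rm KKT}$, so both CQs hold.

Otherwise, take $d\in[0,1]^p$ for which no $v$ exists. Complete $d/p$ by a last coordinate to a unit vector $\bar\zeta$. Then $\bar\zeta\notin Z$, so Abadie's CQ fails. By compactness there is $\theta<1$ with $\langle\bar\zeta,\zeta\rangle\le\theta$ on $Z$. The vector $(\theta,-\bar\zeta,0)$ lies in $T^*\setminus C_{\rm KKT}$, so Guignard's CQ fails too. □

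## 6 Conclusions

For rational polynomial data, the conditions studied here fall into three groups. Fritz John's condition and Robinson's CQ lie in $\exists\mathbb R\cap\forall\mathbb R$. The three sequential conditions and their regularity conditions are complete for the first level of the real polynomial hierarchy. Limiting stationarity and Abadie's and Guignard's CQs are complete for the second. Unless $\exists\mathbb R=\forall\mathbb R$, no existential stopping test extends the sequential approach to Abadie's CQ. Under the same assumption, AKKT is strictly harder than CAKKT on linear second-order cone programs.

These results concern exact recognition at a given point. They do not bound the cost of reaching a fixed tolerance, and they do not restrict algorithms whose convergence is proved without a stopping test. Two cases remain open here: AKKT-regularity for affine constraints with semidefinite blocks of a fixed order at least three, and Guignard's CQ for NLP, since our hardness proof uses a second-order cone.
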